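# PASS–MEMORY LIMITS OF EQUILIBRIUM CERTIFICATES FOR MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predicted solution of a finite-state, entropy-regularized mean-field game (MFG) can be certified during its forward rollout. The recent CENO solver turns Bellman defects into a number $C$ that bounds exploitability and, under monotone interactions, population error. We study how far these guarantees can be improved by algorithms that read the $H$ stages in forward order, $p$ times, with $M$ bits of memory. We construct games with stochastic transitions, two actions and $O(\log^2H)$ states on which lowering $C$ by any fixed percentage requires $pM=\Omega(\sqrt H)$, even when the true exploitability is a vanishing fraction of $C$. We then identify a transition governed by the total defect range $\Lambda$, measured in units of the temperature $\tau$. For $\Lambda=\log^aH$ with $a>1$, two actions and at most $\Lambda^2$ states, estimating exploitability takes memory $H^{1+o(1)}$ below order $\Lambda/\log H$ passes, and memory $H^{1/2+o(1)}$ from order $\Lambda$ up to $H^{o(1)}$ passes. For monotone games, we also replace the population bound $\sqrt{2C/\tau}$ by the best possible function of $C/\tau$, which is at most $\sqrt{C/\tau}$. Improving on this function instance by instance again requires $pM=\Omega(\sqrt H)$, on games with deterministic transitions and stiff linear interactions.

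## 1 INTRODUCTION

Neural MFG solvers return a policy and a population without iterating to a fixed point, so their outputs need to be checked. The standard check is exploitability, which is computed by a backward Bellman recursion. The Certified Equilibrium Neural Operator (CENO) of Anonymous (2027) avoids that recursion. It accumulates a certificate $C$ while the population is rolled forward, and $C$ bounds both exploitability and, in monotone games, the distance to the equilibrium population.

The certificate can be conservative, since it charges every stage for its worst reachable defect. A better certificate might keep more statistics, use randomness, or repeat the rollout. This raises a question: how much tighter can certification become if the stages may be revisited many times, but only in forward order?

We answer it by counting passes and memory, with no restriction on computation time in the lower bounds. The results are worst-case statements, and the memory lower bounds concern horizons that are long relative to the number of states. Our contributions are as follows:

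- **Multi-pass optimality of the certificate.** With stochastic transitions, a fixed-percentage improvement of $C$ requires $pM=\Omega(\sqrt H)$. The hard games all have the same predicted policy, population and defects.
- **A transition in the number of passes.** For polylogarithmic state spaces and defect range $\Lambda$, nearly linear memory can be necessary up to order $\Lambda/\log H$ passes. A block Newton method reaches memory $\widetilde O(\sqrt H)$ with order $\Lambda$ passes. Both exponents are tight for subpolynomially many passes.
- **The sharp population-level guarantee.** Under monotonicity we find the optimal bound in terms of $C/\tau$. It is sharp already for three-stage deterministic congestion games. With general linear interactions, forward algorithms with $pM=o(\sqrt H)$ cannot improve it, even given the exact exploitability.

## 2 RELATED WORK

Bounding policy loss by Bellman residuals is classical (Williams & Baird, 1993). The closest work is Anonymous (2027), which proves the two guarantees studied here and gives no lower bounds. For deterministic transitions, the soft Bellman recursion is linear after exponentiation (Todorov, 2006), so one forward pass computes exploitability. Stochastic transitions are therefore necessary in our first result. Our population bound combines the monotonicity argument of Lasry & Lions (2007) with the sharp comparison of symmetrized KL divergence and total variation (Gilardoni, 2006).

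Square-root separations between forward and reverse passes were discovered for parenthesis languages by Magniez et al. (2010), and extended to many passes by Chakrabarti et al. (2010) and Jain & Nayak (2010). We use a version of their lower bound for many index problems, together with pointer chasing (Nisan & Wigderson, 1993; Guha & McGregor, 2008). We include short proofs of both tools and do not claim them as new. Our contribution is their embedding in games with a fixed rollout and nearly the largest possible exploitability gap. The embedding tests polynomials at random points, as in interactive proofs (Lund et al., 1992).

Our algorithm combines multiple shooting (Bock & Plitt, 1984) with the view of policy iteration as Newton's method (Puterman & Brumelle, 1979). Cen et al. (2020) and Li et al. (2023) prove local quadratic convergence of regularized policy iteration, in regions that shrink with the effective horizon. We need, and prove, a global estimate that is independent of the horizon.

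## 3 PRELIMINARIES

### 3.1 Finite-State Games and the Bellman-Defect Certificate

A game has $S$ states, at most $A$ actions per state, horizon $H$, initial law $m_0$ and population-independent kernels $P_h$. Against a population trajectory $m$, a Markov policy $\pi$ pays

$$\mathcal J_m(\pi)=\mathbb E_\pi\Big[\sum_{h=0}^{H-1}\big(c_h(X_h,A_h)+f_h(X_h,m_h)+\tau\log\pi_h(A_h\mid X_h)\big)+g(X_H)\Big].$$

Write $m^\pi$ for its state marginals and $\mathbb P^\pi$ for its law on state-action paths. An equilibrium $(\pi^\star,m^\star)$ has $m^\star=m^{\pi^\star}$, with $\pi^\star$ minimizing $\mathcal J_{m^\star}$. The interaction is monotone if

$$\mathcal M_h(m,m'):=\langle m-m',f_h(\cdot,m)-f_h(\cdot,m')\rangle\ge0\quad\text{for all }h,m,m'.$$

An *instance* is a game together with predicted values $\hat\phi_1,\dots,\hat\phi_{H-1}$. With $\hat\phi_H=g$ and $\hat m=m^{\hat\pi}$, the CENO rollout computes

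$$\hat Q_h=c_h+f_h(\cdot,\hat m_h)+P_h\hat\phi_{h+1},\qquad \bar\phi_h=-\tau\log\sum_ae^{-\hat Q_h(\cdot,a)/\tau},\qquad \hat\pi_h=e^{(\bar\phi_h-\hat Q_h)/\tau}.$$

The defects are $r_h=\hat\phi_h-\bar\phi_h$, where $\hat\phi_0:=\bar\phi_0$. The states reachable at time $h$ form the set $\mathcal R_h=\operatorname{supp}\hat m_h$. The certificate and the *defect range* are

$$C=\sum_h\Big(\max_{\mathcal R_h}r_h-\langle\hat m_h,r_h\rangle\Big),\qquad \Lambda=\frac1\tau\sum_h\Big(\max_{\mathcal R_h}r_h-\min_{\mathcal R_h}r_h\Big).$$

The quantities to be certified are

$$\mathrm{Expl}=\mathcal J_{\hat m}(\hat\pi)-\min_\pi\mathcal J_{\hat m}(\pi),\qquad \mathrm{Err}=\max_h\|\hat m_h-m_h^\star\|_1.$$

Anonymous (2027, Theorems 1 and 2) shows that $\mathrm{Expl}\le C$, and that monotonicity gives $\mathrm{Err}\le\sqrt{2\,\mathrm{Expl}/\tau}\le\sqrt{2C/\tau}$. Logarithms are natural unless a base is shown.

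### 3.2 Forward Algorithms

The *record* of stage $h$ is $(P_h,c_h,f_h,\hat\phi_h,\hat\phi_{h+1},\hat m_h,\hat\pi_h,r_h)$. Thus everything the rollout computes is supplied for free.

A *forward algorithm* reads records $0,\dots,H-1$ in order, $p$ times. It keeps $M$ bits between consecutive records and between passes. Its update may be any function of the memory, the record, the stage, the pass number and a free random string. Its output is a function of the final memory and that string. It must succeed with probability at least $2/3$ on every instance.

Computing $C$ takes one pass and one accumulator. One pass in *reverse* order computes exploitability with $O(S)$ numbers.

## 4 METHODOLOGY

### 4.1 Hard-Instance Construction

We hide a computation that runs backward in time inside a game whose rollout does not depend on it.

Fix a prime $q$ and a set $\mathcal I$ of $n$ polynomials over $\mathbb F_q$ of degree less than $k$, closed under adding constants. An *input* consists of $t$ rounds. Each round lists tables

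$$F_1:\mathcal I\to\{0,1\},\qquad F_2,\dots,F_d:\mathcal I\to\mathcal I,$$

followed by a pointer $i_d\in\mathcal I$. Put $i_{\ell-1}=F_\ell(i_\ell)$, regarding $0$ and $1$ as constant polynomials. The input is *positive* if $i_0=1$ in some round, and *negative* otherwise.

The states are $\mathsf{lobby}$, $\mathsf{win}$, $\mathsf{lose}$ and two boards $\mathbb F_q^2$. We write $(\ell;u,z)$ for cell $(u,z)$ of board $\ell\bmod2$. An agent in this cell claims that $i_{\ell-1}(u)=z$. For a small $\rho>0$, each round has the following stages. The probabilities called *priors* define $\hat\pi$.

1. **Entry.** In the lobby, action 1 has prior $\rho$ and leads to $(1;0,1)$. Action 0 leads to each other cell of that board with probability $\rho/(1-\rho)$, and otherwise stays in the lobby.
2. **Tables.** For each $\ell=1,\dots,d$ there is one stage per $i\in\mathcal I$. At the $j$-th of these, an agent in $(\ell;u,z)$ either waits or, with prior $1/(n-j+1)$, selects $i$. For $j=n$, both actions select $i$ and have prior $1/2$. Selecting $i$ leads to $\mathsf{lose}$ if $F_\ell(i)(u)\ne z$. Otherwise it leads to $(\ell+1;u',i(u'))$, with $u'$ uniform.
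3. **Exit.** An agent in $(d+1;u,z)$ moves to $\mathsf{win}$ if $i_d(u)=z$, and to $\mathsf{lose}$ otherwise.

Unspecified transitions leave the state unchanged, and unspecified priors are uniform. Idle stages pad the horizon to $H$.

A true claim can be defended with certainty, while a false one rarely survives the random tests. The rollout spreads its mass evenly over all claims, so the same mass passes each test whatever the input is. Appendix A.2 makes these statements precise.

### 4.2 Pass and Memory Requirements of Certification

Placing a defect $\tau\Lambda$ on $\mathsf{win}$ makes deviation valuable exactly when the input is positive. Many short rounds give part (a) below, and one deep round gives part (b).

**Theorem 1 (Limits of Forward Certification).** *For every $\epsilon\in(0,1/2)$ there is a constant $K$ with the following property. Let $H\ge K$, $\tau>0$, $\Lambda\ge K\log H$ and $0<C\le\tau\Lambda/2$. In each case below there is a family of two-action instances with stochastic transitions, interaction $f_h(x,m)=m(x)$, certificate $C$ and defect range $\Lambda$. Their records differ only in the kernels, and each instance satisfies*

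$$\mathrm{Expl}\le e^{-\epsilon\Lambda/4}\,C\qquad\text{or}\qquad \mathrm{Expl}\ge(1-\epsilon)\,C.\tag{1}$$

*(a) For a family with $S\le K\log^2H$, every forward algorithm that decides between these alternatives has $pM\ge\sqrt H/164$.*

*(b) For each integer $1\le p\le\min\{H^{1/4},\Lambda/(K\log H)\}$, there is a family with $S\le K(p\log H)^2$ on which deciding in $p$ passes requires $M\ge H/(144p^4)$.*

The proof is in Appendix A.4. Any valid certificate that uses fewer resources must therefore report at least $(1-\epsilon)C$, with probability above $1/3$, on some instance whose exploitability is smaller than $C$ by a factor exponential in $\Lambda$.

Storing $H/p$ stages per pass gives an algorithm with memory of order $H/p$. Part (b) shows that this is nearly optimal for few passes. With more passes one can do much better. We divide the horizon into $\sqrt H$ blocks and guess the value at each boundary. A pass reads one block at a time and keeps only its linearization at the guess. Solving the linearized system then improves the error bound, in units of $\tau$, by

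$$\eta\ \longmapsto\ \eta-1+e^{-\eta},$$

regardless of the number and length of the blocks.

**Theorem 2 (Square-Root Memory).** *Let $0<\delta\le1/2$ and let $1\le L\le H$ be an integer. On all instances whose defect range is at most a known $\Lambda$, a deterministic forward algorithm outputs $U$ with $\mathrm{Expl}\le U\le\mathrm{Expl}+\delta\tau$, using*

$$p=O\Big(L\Big(1+\Lambda+\log\log\frac{2L}\delta\Big)\Big),\qquad M=O\Big(S^2A\sqrt{H/L}\,\log\frac{HSA(2+\Lambda)}\delta\Big).$$

The proof is in Appendix A.5 and does not use monotonicity.

**Corollary 3 (Transition in the Number of Passes).** *Fix $a>1$ and put $\Lambda=\log^aH$. Consider two-action instances with at most $\Lambda^2$ states, defect range at most $\Lambda$, and $C=\tau$. For an absolute constant $K$, the least memory needed to estimate $\mathrm{Expl}$ within $C/3$ is*

$$M=\begin{cases}H^{1+o(1)},&1\le p\le\Lambda/(K\log H),\\ H^{1/2+o(1)},&K\Lambda\le p\le H^{o(1)}.\end{cases}$$

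### 4.3 From Exploitability to Sharp Population-Level Bounds

The earlier population bound passes through exploitability, which controls one KL divergence between the predicted and equilibrium path laws. The certificate controls the sum of both divergences. Define the increasing bijection $\Phi:[0,2)\to[0,\infty)$ by

$$\Phi(s)=s\log\frac{2+s}{2-s}\ \ge\ s^2.$$

**Theorem 4 (Sharp Population Bound).** *For every instance with monotone interaction and every equilibrium,*

$$\tau\,\Phi(\mathrm{Err})+\sum_h\mathcal M_h(\hat m_h,m^\star_h)\le C.$$

*In particular, $\mathrm{Err}\le\Phi^{-1}(C/\tau)\le\sqrt{C/\tau}$. Conversely, for all $c>0$ and $0<s<\Phi^{-1}(c)$, some instance has $C/\tau=c$ and $\mathrm{Err}>s$. It has $H=3$, two actions, deterministic transitions and $f_h(x,m)=\kappa_hm(x)$ with $\kappa_h>0$. Its size and coefficients depend on $c$ and $s$.*

No better function of $C/\tau$ is valid, but an algorithm might still recognize instances with smaller error. Deterministic transitions look favorable, since they make exploitability easy to compute. However, a stiff interaction can force the population to split in fixed proportions, and so imitate random transitions.

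**Theorem 5 (Limits of Population Certification).** *Fix $\tau,c>0$ and $0<s<\Phi^{-1}(c)$. For all large $H$ there is a family of instances with deterministic transitions, $O(\log^5H)$ states and actions, and symmetric positive definite linear interactions. All members have $C/\tau=c$ and the same exploitability. Each satisfies $\mathrm{Err}<1/H$ or $\mathrm{Err}>s$, and a forward algorithm that decides which has $pM\ge\sqrt H/164$.*

*For each $p\le H^{1/4}$ there is also such a family, with $O((p\log H)^5)$ states and actions, on which $p$ passes require $M\ge H/(144p^4)$. No bound on the condition number of the interactions is asserted.*

The proofs are in Appendices A.6 and A.7.

## 5 CONCLUSION

In the worst case, the Bellman-defect certificate cannot be lowered by a fixed percentage unless passes times memory reaches order $\sqrt H$. In the setting of Corollary 3, the memory exponent drops from $1$ to $1/2$ at a number of passes determined by the defect range. For monotone games, the population bound in terms of $C$ improves by a factor $\sqrt2$ as $C/\tau\to0$, and by no more. Two gaps remain. The transition is located only up to a factor $\log H$, and our upper and lower bounds do not match for polynomially many passes.

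## A THEORETICAL APPENDIX

### A.1 Cost Identity and Realization of Defects

Let $R=\sum_hr_h(X_h)$ and $D(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi})$.

**Lemma A.1.** *Every policy satisfies*

$$\mathcal J_{\hat m}(\pi)=\langle m_0,\hat\phi_0\rangle+\tau D(\pi)-\mathbb E_\pi R.\tag{2}$$

*Moreover, given $m_0$, $P$ and $f$, any positive policy $\hat\pi$ and any defects $r$ with $r_0=0$ are realized by*

$$g=0,\qquad\hat\phi=0,\qquad c_h(x,a)=-\tau\log\hat\pi_h(a\mid x)-f_h(x,m_h^{\hat\pi})-r_h(x).\tag{3}$$

*Proof.* The rollout gives $c_h+f_h(\cdot,\hat m_h)=\hat\phi_h-P_h\hat\phi_{h+1}-r_h-\tau\log\hat\pi_h$. Substitute this into $\mathcal J_{\hat m}(\pi)$. The value terms telescope, which proves (2). Under (3), induction on $h$ gives $\hat Q_h=-\tau\log\hat\pi_h-r_h$. Hence $\bar\phi_h=-r_h$, and the Gibbs policy is $\hat\pi_h$. □

Consequently,

$$\mathrm{Expl}=\max_\pi\{\mathbb E_\pi R-\tau D(\pi)\}-\mathbb E_{\hat\pi}R.\tag{4}$$

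With deterministic transitions, the exponentiated Bellman recursion for this maximum is linear, so

$$\mathrm{Expl}=\tau\sum_xm_0(x)\log\mathbb E_{\hat\pi}\big[e^{R/\tau}\mid X_0=x\big]-\mathbb E_{\hat\pi}R.\tag{5}$$

### A.2 Properties of the Construction

Let $k=\lceil\log_2H\rceil$ and choose a prime $q\in[16dk/\epsilon,\,32dk/\epsilon]$. We use two settings:

- **(a)** $d=1$, and $t=n$ is the largest multiple of $q$ not exceeding $\sqrt H/2$.
- **(b)** $d=p\le H^{1/4}$, $t=1$, and $n$ is the largest multiple of $q$ not exceeding $H/(2p)$.

For large $H$ we have $n\ge\sqrt H/4$ in (a) and $n\ge H/(4p)$ in (b). In both, $t(dn+2)\le H-2$. The set $\mathcal I$ exists because $q$ divides $n$ and $n\le q^k$.

Assume $\Lambda\ge Kd\log H$, and put $\rho=e^{-\epsilon\Lambda/2}$ and $\zeta=e^{-\epsilon\Lambda/4}$. Since $t,q\le H\le e^{\Lambda/K}$, a large enough $K=K(\epsilon)$ ensures

$$t\rho\big(4\Lambda q^2+e^{\epsilon\Lambda/8}\big)\le\zeta\le\epsilon/8,\qquad 1+d\log n\le\epsilon\Lambda/4.\tag{6}$$

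For an agent starting in the lobby, let $\omega(\pi)$ be the probability of being in $\mathsf{win}$ at time $H-1$. Write $\hat\omega=\omega(\hat\pi)$.

**Lemma A.2.** *For an agent starting in the lobby:*

1. *The marginals under $\hat\pi$ do not depend on the input, and $\hat\omega\le\zeta$.*
2. *On a positive input, some policy $\pi^\circ$ has $\omega(\pi^\circ)\ge1-\zeta$ and $D(\pi^\circ)\le3\epsilon\Lambda/4$.*
3. *On a negative input, every policy has $2\Lambda\omega(\pi)-D(\pi)\le\zeta$.*

*Proof.* (1) After entry, each cell of board 1 holds a fraction $\rho$ of the previous lobby mass. Suppose board $\ell$ is uniformly occupied when table $\ell$ starts. All its cells have the same priors, so it remains uniform until it is emptied, and each $i$ is selected with total probability $1/n$. Exactly $q$ of the $q^2$ cells pass the test for $i$, whatever $F_\ell(i)$ is. The masses sent to $\mathsf{lose}$ and to each cell of the next board are therefore independent of the input.

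Since $\mathcal I$ is closed under adding constants, the next board is uniform when the table ends. Exactly $q$ cells also pass at exit. Hence $\hat\omega\le t\rho q^2q^{-d-1}\le\zeta$.

(2) Play action 0 at each entry until a round with $i_0=1$. Then enter and select $i_1,\dots,i_d$, following $\hat\pi$ in all other decisions. The agent wins unless it was displaced from the lobby earlier, which has probability at most $2tq^2\rho\le\zeta$. By (6),

$$D(\pi^\circ)\le t\log\frac1{1-\rho}+\log\frac1\rho+d\log n\le\frac{3\epsilon\Lambda}4.$$

(3) Call $(\ell;u,z)$ false if $z\ne i_{\ell-1}(u)$. From a false cell, selecting $i_\ell$ loses. Any other selection reaches a true cell with probability at most $k/q$, because distinct polynomials in $\mathcal I$ agree at fewer than $k$ points. False cells lose at exit. On a negative input $(1;0,1)$ is false in every round, so an agent there wins with probability at most $dk/q\le\epsilon/16$.

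Let $w_j\ge0$ be the optimal value of $2\Lambda\omega-D$ from the lobby before round $j$, with $w_{t+1}=0$. The soft Bellman recursion gives

$$e^{w_j}\le\rho\,e^{\epsilon\Lambda/8}+\exp\big(w_{j+1}+4\Lambda q^2\rho\big).$$

For $x,y\ge0$ we have $\log(x+e^y)\le x+y$. Summing over rounds and using (6) yields $w_1\le\zeta$. □

### A.3 Streaming Lower Bounds

**Lemma A.3.** *Suppose a randomized algorithm reads the input in order, with $p$ passes and $M$ bits, and decides positivity with error at most $1/3$. Then $pM\ge n/41$ in setting (a), and $M\ge n/(36p^3)$ in setting (b).*

*Proof of (a).* Let $\mu_b$ be uniform on pairs $(F,i)$ with $F(i)=b$. If $Y=Y(F)$ has at most $pM$ bits, the total variation distance between the laws of $(Y,i)$ under $\mu_0$ and $\mu_1$ is

$$\mathbb E\,\big|2\Pr(F(i)=1\mid Y,i)-1\big|\le\Big(\frac2n\sum_iI(F(i);Y)\Big)^{1/2}\le\sqrt{2pM/n}.\tag{7}$$

Here $(F,i)$ is uniform, and we used Pinsker's inequality and the independence of the table entries.

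Let $\mathcal D_0$ draw the rounds $x_1,\dots,x_t$ independently from $\mu_0$. Let $\mathcal D_j$ instead draw $x_j$ from $\mu_1$. Let $\Sigma$ list the memory states at the ends of the passes. By averaging, we can fix the random string so that the distance between the laws of $\Sigma$ under $\mathcal D_0$ and $\mathcal D_j$ is at least $1/3$ on average over $j$.

Fix $j$ and a pair $(\sigma,x_{<j})$ of positive probability under $\mathcal D_0$. Put $\beta(x_j)=\Pr(\Sigma=\sigma\mid x_{\le j})$, with the later rounds drawn from $\mu_0$. Run all passes side by side, starting each from the state that $\sigma$ prescribes. Then $\Sigma=\sigma$ exactly when every run ends in its prescribed state. Thus $\beta(F,i)$ depends on $F$ only through the $p$ states after that table, which have $pM$ bits in total.

The function $\lambda=\beta/\mathbb E_{\mu_0}\beta$ is the density, relative to $\mu_0$, of $x_j$ given $(\sigma,x_{<j})$ under $\mathcal D_0$. Applying (7) to $\min(1,\lambda)$ gives

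$$\frac{\mathcal D_j(\sigma,x_{<j})}{\mathcal D_0(\sigma,x_{<j})}=\mathbb E_{\mu_1}\lambda\ \ge\ 1-\mathrm{TV}(\lambda\mu_0,\mu_0)-\sqrt{2pM/n}.$$

The distance between the two laws of $(\Sigma,x_{<j})$ is the $\mathcal D_0$-expectation of the positive part of one minus this ratio. By Pinsker's inequality, it is at most

$$\sqrt{I(x_j;\Sigma\mid x_{<j})/2}+\sqrt{2pM/n}.$$

The information terms sum to at most $pM$. Averaging over $j$ gives $1/3\le\sqrt{pM/(2t)}+\sqrt{2pM/n}$. Since $t=n$, the claim follows.

*Proof of (b).* Draw all tables and the pointer independently and uniformly. Fix the random string so that the success probability is at least $2/3$. Call the tables segments $1,\dots,d$ and the pointer segment $d+1$.

Let $\Pi_\ell$ list the states with which the first $d+1-\ell$ passes enter and leave segment $\ell$. Let $Z_\ell$ consist of $\Pi_\ell$ and all segments other than $\ell$. Then $Z_{\ell+1}$ determines the run until pass $d+1-\ell$ enters segment $\ell+1$, so it determines $\Pi_\ell$. Also, $Z_1$ determines the output.

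Let $\gamma_\ell$ be the expected total variation distance from uniform of the law of $i_{\ell-1}$ given $Z_\ell$. Then $\gamma_{d+1}=0$ and $\gamma_1\ge1/6$.

Fixing $\Pi_\ell$ imposes one condition on $F_\ell$ and a separate condition on the other segments. These are therefore independent given $\Pi_\ell$, and the other segments determine $i_\ell$. Let $\Delta(\Pi_\ell,i)\in[0,1]$ be the distance from uniform of $F_\ell(i)$ given $\Pi_\ell$. Conditioning on $Z_{\ell+1}$ gives

$$\gamma_\ell=\mathbb E\,\Delta(\Pi_\ell,i_\ell)\le\gamma_{\ell+1}+\frac1n\sum_i\mathbb E\,\Delta(\Pi_\ell,i)\le\gamma_{\ell+1}+\sqrt{\frac{I(F_\ell;\Pi_\ell)}{2n}}.$$

Since $\Pi_\ell$ has at most $2dM$ bits, $1/6\le d\sqrt{dM/n}$. Finally, $d=p$. □

### A.4 Proof of Theorem 1

Start a mass $\alpha$ in the lobby and the rest in $\mathsf{win}$. Put $r_{H-1}=\tau\Lambda\mathbf 1_{\mathsf{win}}$ and $r_h=0$ for all other $h$. Realize these defects by (3) with $f_h(x,m)=m(x)$.

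Both $\mathsf{win}$ and $\mathsf{lose}$ are reachable, so the defect range is $\Lambda$ and the certificate is $\tau\alpha\Lambda(1-\hat\omega)$. Because $C\le\tau\Lambda/2$ and $\hat\omega<1/2$, some $\alpha\in(0,1)$ makes this equal to $C$.

By Lemma A.2(1), only the kernels depend on the input. Each record depends on at most one table entry or pointer, and these occur in input order. By (4), with $\omega$ and $D$ computed from the lobby,

$$\mathrm{Expl}=\tau\alpha\Big(\max_\pi\{\Lambda\omega(\pi)-D(\pi)\}-\Lambda\hat\omega\Big).$$

On positive inputs this is at least $\tau\alpha\Lambda(1-2\zeta-3\epsilon/4)\ge(1-\epsilon)C$. On negative inputs it is at most $\tau\alpha\zeta\le\zeta C$. Deciding (1) therefore decides positivity. Lemma A.3 and the lower bounds on $n$ complete the proof. □

### A.5 Proof of Theorem 2 and Corollary 3

Put $\tilde r_h=(r_h-\min_{\mathcal R_h}r_h)/\tau$ on $\mathcal R_h$, and $\tilde r_h=0$ elsewhere. Define

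$$(\mathcal T_hu)(x)=\tilde r_h(x)+\log\sum_a\hat\pi_h(a\mid x)\exp\big((P_hu)(x,a)\big).$$

These maps are monotone and nonexpansive in the maximum norm. The vectors $\mathcal T_h\cdots\mathcal T_{H-1}0$ lie in $[0,\Lambda]^S$, and (4) becomes

$$\mathrm{Expl}/\tau=\langle m_0,\mathcal T_0\cdots\mathcal T_{H-1}0\rangle-\sum_h\langle\hat m_h,\tilde r_h\rangle.\tag{8}$$

Let $T$ be a composition of these maps and $J$ its Jacobian at $u$. Then $J$ is a stochastic matrix and, coordinatewise,

$$Jz\ \le\ T(u+z)-Tu\ \le\ \log(Je^z).\tag{9}$$

For one stage, the middle term is $\log\sum_a\pi^u(a\mid x)e^{(P_hz)(x,a)}$, where $\pi^u\propto\hat\pi_he^{P_hu}$, and $J$ is the transition matrix of $\pi^u$. Both bounds then follow from Jensen's inequality. They pass to compositions by induction.

Now take block maps $T_0,\dots,T_{B-1}$ and a terminal vector $V_B$, and set $V_j=T_jV_{j+1}$. Call $(u_j)$ a *subsolution* if $u_B=V_B$ and $u_j\le T_ju_{j+1}$. Every subsolution satisfies $u\le V$.

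**Lemma A.4 (Block Newton step).** *Let $u$ be a subsolution with $V-u\le\eta$, and let $J_j$ be the Jacobian of $T_j$ at $u_{j+1}$. Define*

$$\mathcal L_jw=T_ju_{j+1}+J_j(w-u_{j+1}),\qquad u'_B=V_B,\qquad u'_j=\mathcal L_ju'_{j+1}.$$

*Then $u'$ is a subsolution and $V-u'\le\eta-1+e^{-\eta}$.*

*Proof.* The lower bound in (9) says $\mathcal L_j\le T_j$, so $u'$ is a subsolution.

Write $z=V-u$, $z'=V-u'$ and $y_j=V_j-T_ju_{j+1}$. Then $0\le y_j\le z_j\le\eta$. Put $\chi(s)=e^{-\eta}(e^s-1)$. The upper bound in (9) gives $\chi(y_j)\le J_j\chi(z_{j+1})$. Moreover, $s-\chi(s)$ is increasing on $[0,\eta]$.

We claim that $z'_j\le z_j-\chi(z_j)$. Both sides vanish at $j=B$. If the claim holds at $j+1$, then

$$z'_j=y_j-J_j(z_{j+1}-z'_{j+1})\le y_j-J_j\chi(z_{j+1})\le y_j-\chi(y_j)\le z_j-\chi(z_j).$$

The last expression is at most $\eta-\chi(\eta)=\eta-1+e^{-\eta}$. □

**Algorithm.** Split the horizon into $L$ nearly equal segments and treat them from last to first. Each segment takes the computed initial value of its successor as its terminal vector, and the last one takes $0$.

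Split the current segment into $B=O(\sqrt{H/L})$ blocks of length $O(\sqrt{H/L})$. Start from $u_j=0$ for $j<B$, which is a subsolution with error at most $\Lambda$. During a pass, store one block at a time, compute $T_ju_{j+1}$ and $J_j$, and discard the block. At the end of the pass, apply the Newton step. This keeps $O(S^2A\sqrt{H/L})$ numbers.

**Precision.** Store $P_h$, $\tilde r_h$ and $\max\{\log\hat\pi_h,-\Lambda-b\}$ to $b$ binary places. All exact values lie in $[0,\Lambda]$. The truncation therefore changes a Bellman step and each row of its Jacobian by $O(Ae^{-b})$, and rounding changes them by $O(S(1+\Lambda)2^{-b})$.

Value errors add along a block by nonexpansiveness. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, and row errors add in a product of stochastic matrices. Thus $\mathcal L_j$ is known on $[0,\Lambda]^S$ to within $\mathrm{poly}(H,S,A,1+\Lambda)\,2^{-b}$.

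Put $\delta'=\delta/(2L)$. With $b=O(\log(HSA(2+\Lambda)/\delta))$, we can evaluate each $\mathcal L_j$ from below with error at most $\delta'/(4B)$. We then replace negative coordinates by zero. The result remains a subsolution, because $T_jw\ge0$ for $w\ge0$. It falls below the exact Newton iterate by at most $\delta'/4$.

**Passes.** Each pass replaces $\eta$ by $\eta-1+e^{-\eta}+\delta'/4$. For $\eta\ge1$ this is at most $\eta-1/2$. For $\eta\le1$ it is at most

$$\eta^2/2+\delta'/4\le\max\{3\eta^2/4,\ \delta'\}.$$

Error $\delta'$ is therefore reached in $O(1+\Lambda+\log\log(1/\delta'))$ passes.

Over all segments, the initial value is underestimated by at most $\delta/2$. Evaluate (8) with this value to within $\delta/4$, add $3\delta/4$, and multiply by $\tau$. The result lies in $[\mathrm{Expl},\mathrm{Expl}+\delta\tau]$, which proves Theorem 2. □

For Corollary 3, use Theorem 1 with $\epsilon=1/4$. For large $H$, an estimate within $C/3$ decides (1), which gives both lower bounds. Storing all rounded records in one pass gives the first upper bound. Theorem 2 with $L=1$ and $\delta=1/3$ gives the second. □

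### A.6 Proof of Theorem 4

**Upper bound.** Apply (2) to the exact values under $m^\star$, whose defects vanish. This gives

$$\mathcal J_{m^\star}(\hat\pi)-\mathcal J_{m^\star}(\pi^\star)=\tau\,\mathrm{KL}(\mathbb P^{\hat\pi}\|\mathbb P^{\pi^\star}).$$

The left side also equals $\mathcal J_{\hat m}(\hat\pi)-\mathcal J_{\hat m}(\pi^\star)-\sum_h\mathcal M_h(\hat m_h,m_h^\star)$. Applying (2) to the prediction, we obtain

$$\tau\big[\mathrm{KL}(\mathbb P^{\hat\pi}\|\mathbb P^{\pi^\star})+\mathrm{KL}(\mathbb P^{\pi^\star}\|\mathbb P^{\hat\pi})\big]+\sum_h\mathcal M_h(\hat m_h,m_h^\star)=\mathbb E_{\pi^\star}R-\mathbb E_{\hat\pi}R\le C.$$

Some event has probabilities $y$ and $y+v$ under the two laws, where $v=\mathrm{Err}/2$. By data processing, the bracket is at least

$$v\int_y^{y+v}\frac{dx}{x(1-x)}\ \ge\ 2v\log\frac{1+v}{1-v}=\Phi(\mathrm{Err}).$$

The last inequality holds because the integrand is convex and symmetric about $1/2$. This proves the upper bound.

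For the examples, we use interactions to enforce linear constraints.

**Lemma A.5 (Stiff interactions).** *Fix $m_0$, $P$, $\hat\pi$, $r$ and matrices $W_0,\dots,W_{H-1}$. Let $f_h(\cdot,m)=\Theta_hm$ with $\Theta_h=\kappa W_h^\top W_h+\kappa^{-1}I$, and define costs by (3). As $\kappa\to\infty$, every limit point of equilibrium policies minimizes*

$$\mathcal G(\pi)=\tau D(\pi)-\mathbb E_\pi R\quad\text{subject to}\quad W_h(m_h^\pi-\hat m_h)=0\ \text{ for all }h.$$

*Proof.* An equilibrium $(\pi^\kappa,m^\kappa)$ exists by Brouwer's theorem. By (2), $\pi^\kappa$ minimizes $\mathcal G(\pi)+\sum_h\langle m_h^\pi,\Theta_h(m_h^\kappa-\hat m_h)\rangle$. A convex quadratic lies above its tangent, so $\pi^\kappa$ also minimizes

$$\mathcal G(\pi)+\frac12\sum_h(m_h^\pi-\hat m_h)^\top\Theta_h(m_h^\pi-\hat m_h).$$

For every feasible $\pi$, including $\hat\pi$, it follows that

$$\mathcal G(\pi^\kappa)+\frac\kappa2\sum_h\|W_h(m_h^\kappa-\hat m_h)\|_2^2\le\mathcal G(\pi)+H/\kappa.$$

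Since $\mathcal G$ is continuous on the compact policy space, limit points are feasible and optimal. □

Given $c$ and $s$, choose $v\in(0,1)$ with $s<2v$ and $\Phi(2v)<c$. Write $\mathrm{kl}$ for the Bernoulli divergence and put

$$\psi(y)=\mathrm{kl}\Big(\frac{1-v}2+vy\ \Big\|\ \frac{1-v}2\Big).$$

This function is convex, with $\psi'(1)=\Phi(2v)$. Hence, on its domain,

$$\psi(y')-\psi(y)\le\Phi(2v)(y'-y)\qquad\text{for }y\le y'\le1.\tag{10}$$

**Sharpness.** Arrange sources and receivers $0,\dots,N$ on a ring. At time 0, source $j$ chooses between a left and a right edge state. At time 1, these lead to receivers $j$ and $j+1$ modulo $N+1$. The last stage is idle.

Let $\alpha=1/(N+v)$. Source 0 has mass $v\alpha$ and goes right with prior $1/N$. Every other source has mass $\alpha$ and goes right with prior $(1-v)/2$. Put $y_0=1-1/N$. The only nonzero defect is $r_1=-\tau c/(v\alpha y_0)$ on the left edge of source 0, so $C=\tau c$.

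Apply Lemma A.5 with $W_0=W_1=0$ and $W_2=I$. The interaction then has the required form $\kappa_hm(x)$. Feasibility fixes the receiver masses, so all sources shift the same mass $v\alpha y$ to the right, for some $y\le y_0$. A minimizer follows the priors after time 0, and its objective is, up to a constant,

$$\mathcal G/\tau=v\alpha\,\mathrm{kl}(1/N+y\,\|\,1/N)+N\alpha\,\psi(y)-cy/y_0.$$

Comparing the minimizer with $y_0$ and using (10) gives

$$(c-\Phi(2v))(y_0-y)\le v\alpha\log N.$$

Thus $y\to1$ as $N\to\infty$, and the error at time 1, which is $2(N+1)v\alpha y$, tends to $2v>s$. Choosing $N$ large and then $\kappa$ large completes the proof. □

### A.7 Proof of Theorem 5

Keep $v$ and $\psi$ from Appendix A.6. Use either setting of Appendix A.2 with $\Lambda=Kd\log H$, where $\epsilon$ is small and then $K$ is large in terms of $c$ and $s$.

**Adding spectators.** Start a mass $\alpha=c/(\Lambda(1-\hat\omega))$ in the lobby, so that $c\le\alpha\Lambda\le2c$. The remaining agents start in a new state. At time 0 they choose between absorbing states $\mathsf{up}$ and $\mathsf{down}$, with prior $(1-v)/2$ on $\mathsf{up}$.

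Put $r_{H-1}=\tau\Lambda$ on $\mathsf{win}$, $\mathsf{up}$ and $\mathsf{down}$, and set all other defects to zero. Then $C=\tau c$. At time $H-1$ we impose

$$m(\mathsf{up})-\hat m(\mathsf{up})=\frac{(1-\alpha)v}\alpha\big(m(\mathsf{win})-\hat m(\mathsf{win})\big).\tag{11}$$

**Removing randomness.** Write each transition as $x\mapsto\Psi_h(x,a,\xi)$. The noise $\xi$ consists of the entry outcome and the point $u'$, so it has a fixed positive law $\nu$ on $q^3$ values.

The deterministic game has states $(x,a,\xi)$ and actions $(a',\xi')$. At time $h$, the state $(x,a,\xi)$ represents $x'=\Psi_{h-1}(x,a,\xi)$. The action $(a',\xi')$ has prior $\hat\pi_h(a'\mid x')\nu(\xi')$ and leads to $(x',a',\xi')$. Initially $a$ and $\xi$ take fixed dummy values, and $\Psi_{-1}(x,a,\xi)=x$. The defects and (11) refer to represented states. For $1\le h\le H-1$ we also impose

$$m_h(x,a,\xi)=\nu(\xi)\sum_{\xi'}m_h(x,a,\xi').\tag{12}$$

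The rollout satisfies (11) and (12). Take their coefficients as the rows of $W_h$ in Lemma A.5.

There are $O(q^5)$ states and actions. The rollout $\hat m_{h+1}(x,a,\xi)=\hat m_h(x)\hat\pi_h(a\mid x)\nu(\xi)$ is independent of the input. So are the defects and the matrices $W_h$, because stage $H-2$ is idle. Each record again depends on at most one input symbol, in input order. By (5), exploitability depends on the input only through $\hat\omega$, so it is constant on the family.

Under (12), the marginals of the represented state and action obey the flow equations of the stochastic game. Their conditional action laws define a Markov policy in that game with the same marginals through time $H-1$. Its divergence is no larger, by convexity of KL and data processing. Conversely, every policy in the stochastic game lifts to one satisfying (12) with the same divergence.

Let $\pi^\infty$ be a limit point in Lemma A.5. By this correspondence, the policy $\pi$ that it induces for the lobby agents minimizes

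$$\alpha\big(D(\pi)-\Lambda\omega(\pi)\big)+(1-\alpha)\,\psi\big(\omega(\pi)-\hat\omega\big).$$

Write $\omega=\omega(\pi)$.

**Positive inputs.** If $\omega<\omega(\pi^\circ)$, comparison with $\pi^\circ$ and (10) give

$$(c-\Phi(2v))\,(\omega(\pi^\circ)-\omega)\le\alpha D(\pi^\circ)\le2c\epsilon.$$

In either case, (11) shows that the spectators alone contribute a population error of at least

$$2(1-\alpha)v\Big(1-2\zeta-\frac{2c\epsilon}{c-\Phi(2v)}\Big).$$

This exceeds $s$ for small $\epsilon$ and large $K$.

**Negative inputs.** Comparison with the rollout gives $D(\pi^\infty)\le\alpha\Lambda\omega$. Lemma A.2(3) gives

$$D(\pi^\infty)\ge\alpha D(\pi)\ge\alpha(2\Lambda\omega-\zeta).$$

Hence $\Lambda\omega\le\zeta$ and $D(\pi^\infty)\le\zeta$. By Pinsker's inequality, the population error of $\pi^\infty$ is at most $\sqrt{2\zeta}$, which is below $1/H$ for large $K$.

Both conclusions are strict and hold at every limit point. There are finitely many inputs, so one finite $\kappa$ gives $\mathrm{Err}>s$ on all positive inputs and $\mathrm{Err}<1/H$ on all negative inputs. Lemma A.3 now yields both lower bounds. □
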